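# ON THE $\mathbb L_p$-ERROR OF THE NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATOR IN DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

We study the nonparametric maximum likelihood estimator (NPMLE) of a compactly supported distribution function $F_0$, based on $n$ observations with additive noise. The known noise density is nonincreasing on $[0,\infty)$, smooth on its support, and jumps only at the origin. It is either positive with light and regular tails, or compactly supported with a zero of finite order. In the second case we assume that $F_0$ has a density bounded away from zero and infinity on an interval that supports it, and we stay away from the right endpoint.

For every $p\ge1$, we prove that the $\mathbb L_p$-error of the NPMLE is asymptotically Gaussian, with explicit mean and variance. The error is taken over an interval near which $F_0$ is Lipschitz and on which $F_0'$ is positive and Hölder of order larger than $3/4$. For these noise densities we also obtain the pointwise limit conjectured by Groeneboom and Wellner. A key step is to show that the NPMLE is uniformly within $n^{-1/2+\eta}$ of an explicit isotonic estimator, for every $\eta>0$. For positive noise densities, this step needs no regularity of $F_0$.

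## 1. Introduction

The global error of a monotone estimator is well understood when the estimator is the slope of the convex minorant, or concave majorant, of an explicit process. Central limit theorems were proved by Groeneboom, Hooghiemstra and Lopuhaä [9] and Kulikov and Lopuhaä [15] for the Grenander estimator, by Durot [3] in a general model, and by Durot and Musta [4] in the Cox model. Maximum likelihood estimators in inverse problems are usually not of this form. They are *self-induced*: the process whose minorant is taken depends on the whole estimator.

A basic example is deconvolution with a decreasing noise density. Groeneboom and Wellner [11] found the pointwise limit of an artificial estimator, obtained by one step of an iterative algorithm started at the truth. They conjectured that the NPMLE has the same limit; see also [10]. Van Es, Jongbloed and van Zuijlen [5] introduced the explicit *isotonic inverse estimator* and found its pointwise limit, and Anevski [1] studies such estimators for dependent data. For exponential noise the NPMLE is itself explicit, and Jongbloed [12] showed that the two estimators are asymptotically equivalent. Beyond the explicit cases, Hellinger rates are available [6], but we know of no published limit law for the pointwise error or the $\mathbb L_p$-error of the NPMLE.

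We obtain both limit laws for a compactly supported $F_0$ and two classes of noise densities with a single jump. The first class contains the half-normal and half-logistic densities and finite mixtures of exponentials. The second contains the triangular density, and requires $F_0$ to have a density bounded above and below. The main result is Theorem 3, the central limit theorem for the $\mathbb L_p$-error over an interval where $F_0$ is smooth and strictly increasing.

The proof has two parts. First, we compare the likelihood of the NPMLE with that of the isotonic inverse estimator. After an integration by parts, the leading term has a sign and can be discarded. This yields a nearly parametric bound on the distance between the two estimators, and shows that self-induction amounts to a small, slowly varying drift. Second, we prove that the central limit theorem of [3] is insensitive to such a drift, however it depends on the data.

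Section 2 states the general limit theorem and Section 3 applies it to deconvolution. The proofs are in Sections 4 to 6.

## 2. Main result for self-induced estimators

Let $\hat\lambda_n$ be a nondecreasing estimator of $\lambda:[a,b]\to\mathbb R$. Put $J_n=[a+n^{-1/5},b-n^{-1/5}]$ and
$$\omega_n(f)=\sup\{|f(t)-f(s)|:\ s,t\in J_n,\ |t-s|\le n^{-1/3}\}.$$
We use four assumptions.

**(A1)** On $[a,b]$, $\lambda$ has a positive derivative that is Hölder of order $\alpha\in(3/4,1]$.

**(A2)** $\sup_{[a,b]}|\hat\lambda_n-\lambda|=O_{\mathbb P}(n^{-1/3+\eta})$ for every $\eta>0$.

**(A3)** There is a cadlag process $\Lambda_n$ on $J_n$ such that the following holds with probability tending to one. The function $\Gamma(t)=\Lambda_n(t)-\int_a^t\hat\lambda_n$ is nonnegative, and $\Gamma(t-)\wedge\Gamma(t)=0$ at every interior point of $J_n$ in the support of $d\hat\lambda_n$.

**(A4)** On a suitable probability space,
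$$d\Lambda_n=\lambda\,dt+n^{-1/2}\sigma\,dW_n+\varphi_n\,dt+dR_n\qquad\text{on }J_n,$$
in integrated form. Here $W_n$ is a Brownian motion, $\sigma\ge0$ is nonrandom, $\sigma^2$ is Lipschitz and $\int_a^b\sigma^{-4/3}<\infty$. For some $\varepsilon>0$,
$$\sup_{J_n}|\varphi_n|=O_{\mathbb P}(n^{-5/12-\varepsilon}),\quad \omega_n(\varphi_n)=O_{\mathbb P}(n^{-7/12-\varepsilon}),\quad \omega_n(R_n)=O_{\mathbb P}(n^{-11/12-\varepsilon}).$$

The drift $\varphi_n$ may depend arbitrarily on $W_n$ and $\hat\lambda_n$.

For a standard two-sided Brownian motion $W$, let $X(t)=\arg\min_x\{(x-t)^2+W(x)\}$. The process $X(t)-t$ is stationary, and $X(0)$ has a bounded symmetric density and finite moments [7]. As in [3], put
$$k_p=\int_0^\infty\operatorname{cov}(|X(0)|^p,|X(t)-t|^p)\,dt .$$

**THEOREM 1.** *Assume (A1)–(A4) and let $p\ge1$. Then*
$$n^{1/6}\Big(n^{p/3}\int_a^b|\hat\lambda_n-\lambda|^p-m_p\Big)\to\mathcal N(0,\sigma_p^2)$$
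*in distribution, where*
$$m_p=\mathbb E|X(0)|^p\int_a^b(4\lambda'\sigma^2)^{p/3},\qquad \sigma_p^2=8k_p\int_a^b(4\lambda'\sigma^2)^{2(p-1)/3}\sigma^2 .$$

In [3], the only drift is the difference between a Brownian bridge and a Brownian motion, which is a random multiple of one fixed function. Step 3 of our proof extends the symmetry argument used there to a whole class of drifts. The restriction $p<5/2$ of [3] is absent because (A2) rules out large errors at the boundary.

One cannot take $\varepsilon=0$ in the bound on $\sup|\varphi_n|$. Indeed, adding the constant $n^{-5/12}$ to $\hat\lambda_n$ shifts the limit for $p=2$ by $b-a$.

## 3. Application to deconvolution

### 3.1. The model

Let $g$ be a known density that vanishes on $(-\infty,0)$ and is nonincreasing on $[0,\infty)$. For a distribution function $F$, put $h_F(z)=\int g(z-x)\,dF(x)$. We observe an i.i.d. sample $Z_1,\dots,Z_n$ with density $h_0=h_{F_0}$, where $F_0$ is concentrated on $[0,M]$. Let $H_0$ and $H_n$ be the true and empirical distribution functions of the sample. We assume one of the following conditions.

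**(G1)** On $[0,\infty)$, $g$ is positive and three times continuously differentiable. It has finite moments of all orders, and for each $\eta>0$ there is $C_\eta$ such that
$$|g^{(j)}(x)|\le C_\eta\, g(x+1)^{1-\eta},\qquad x\ge0,\quad j=0,1,2,3.$$

**(G2)** The support of $g$ is $[0,\beta]$. On this interval $g$ is infinitely differentiable, with a zero of finite order $r\ge1$ at $\beta$. Moreover, $F_0$ has a density bounded away from zero and infinity on $[0,M]$.

Moving mass to the next observation on its right does not decrease the likelihood $\prod_i h_F(Z_i)$. Hence there is a maximizer, over all distributions, that is concentrated on the observations. The NPMLE $\hat F_n$ is any such maximizer.

To define the isotonic inverse estimator of [5], let $q$ solve the Volterra equation
$$g(0)q(x)+\int_0^xg'(x-y)q(y)\,dy=1,\qquad x\ge0,$$
and put $U_n(x)=\int_{[0,x]}q(x-z)\,dH_n(z)$. Let $N=M+1$ under (G1) and $N=M$ under (G2). On $[0,N)$, let $\tilde F_n$ be the right-hand slope, truncated at 1, of the greatest convex minorant of $U_n$ on $[0,N]$. Set $\tilde F_n=0$ on $(-\infty,0)$ and $\tilde F_n=1$ on $[N,\infty)$.

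### 3.2. Equivalence of the two estimators

**THEOREM 2.** *Let $\eta>0$. Under (G1), for every $F_0$ concentrated on $[0,M]$,*
$$\sup_{x\in\mathbb R}|\hat F_n(x)-\tilde F_n(x)|=O_{\mathbb P}(n^{-1/2+\eta}).$$
*Under (G2), the same bound holds for the supremum over $x\le b$, for every $b<M$.*

A first consequence is the limit conjectured in [11].

**COROLLARY 1.** *Assume (G1) or (G2). If $F_0$ has a positive derivative at $x_0$, then, in distribution,*
$$n^{1/3}\big(\hat F_n(x_0)-F_0(x_0)\big)\to\Big(\frac{4F_0'(x_0)h_0(x_0)}{g(0)^2}\Big)^{1/3}X(0).$$

### 3.3. The $\mathbb L_p$-error

**THEOREM 3.** *Assume (G1) or (G2). Let $0\le a<b\le M$, with $b<M$ under (G2). Assume that $F_0$ is Lipschitz on a neighborhood of $[a,b]$ in $\mathbb R$ and that its restriction to $[a,b]$ satisfies (A1). Then, for every $p\ge1$,*
$$n^{1/6}\Big(n^{p/3}\int_a^b|\hat F_n-F_0|^p-m_p\Big)\to\mathcal N(0,\sigma_p^2)\tag{1}$$
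*in distribution, where*
$$m_p=\mathbb E|X(0)|^p\int_a^b\Big(\frac{4F_0'h_0}{g(0)^2}\Big)^{p/3},\qquad
\sigma_p^2=\frac{8k_p}{g(0)^2}\int_a^b\Big(\frac{4F_0'h_0}{g(0)^2}\Big)^{2(p-1)/3}h_0 .$$
*If (G1) holds, $[a,b]=[0,M]$ and $p>1$, then the integral in (1) may be taken over $\mathbb R$.*

For $p=1$ the variance is $8k_1\{H_0(b)-H_0(a)\}/g(0)^2$, which can be estimated by counting the observations in $[a,b]$.

Theorem 3 does not follow from Theorem 2 alone, since an arbitrary perturbation of size $n^{-1/2}$ can alter the limit in (1). We make no claim for noise densities with a second jump, such as the uniform density, or for $F_0$ with unbounded support.

## 4. Proof of Theorem 1

Throughout the proofs, $K$ and $c$ are positive constants that do not depend on $n$ and may change between occurrences. The passage to the inverse process and the variance computation follow [3, 9, 15]. The next lemma plays the role of Lemma 5 in [3].

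**LEMMA 1.** *Let $f$ be continuous and nonrandom, and let $\sigma,\theta,\rho>0$. The set of points of $[-\rho,\rho]$ at which $\sigma W+f$ is within $\theta$ of its minimum over $[-\rho,\rho]$ has expected diameter at most $K(\rho\theta/\sigma)^{2/3}$, where $K$ is absolute.*

PROOF. If the set meets both $[-\rho,x-h]$ and $[x+h,\rho]$, then the minima over these two intervals differ by at most $\theta$. Their difference is $\sigma\{W(x+h)-W(x-h)\}$ plus an independent variable. This event therefore has probability at most $\theta/(\sigma\sqrt h)$. Integrating over $x$ bounds the expected diameter by $2h+2\rho\theta/(\sigma\sqrt h)$. Take $h=(\rho\theta/\sigma)^{2/3}$. □

Replace $\varphi_n$ by its linear interpolant on a grid of mesh between $n^{-1/3}/2$ and $n^{-1/3}$, and extend it by constants to $[a,b]$. The integral of the interpolation error can be included in $R_n$. Let $\rho=n^\eta$, where $\eta>0$ is small. The exponents $K$ below do not depend on $\eta$. After decreasing $\varepsilon$, we have $\varepsilon\le\alpha/3-1/4$ and, on an event $E_n$ of probability tending to one,
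$$|\varphi_n|\le n^{-5/12-\varepsilon},\quad|\varphi_n'|\le n^{-1/4-\varepsilon},\quad\omega_n(R_n)\le n^{-11/12-\varepsilon},\quad|\hat\lambda_n-\lambda|\le\rho^{1/2}n^{-1/3}.$$
Put $\mathcal J_n=n^{p/3}\int_a^b|\hat\lambda_n-\lambda|^p$ and $\gamma=n^{1/3}\varphi_n$.

• *Step 1. The inverse process.* Let $\hat T(y)=\inf\{t:\hat\lambda_n(t)\ge y\}\wedge b$, and set
$$\chi=\lambda+\varphi_n,\qquad V_n(t)=n^{1/3}\{\hat T(\chi(t))-t\}.$$
On $E_n$ and for large $n$, $\chi$ is increasing and $|V_n|\le\rho$.

Write $|\hat\lambda_n(t)-\lambda(t)|^p$ as the integral of $p|y-\lambda(t)|^{p-1}$ over the levels $y$ between $\lambda(t)$ and $\hat\lambda_n(t)$. Fubini's theorem and (A1) give
$$\int_a^b|\hat\lambda_n-\lambda|^p=\int_{\lambda(a)}^{\lambda(b)}|\hat T(y)-\lambda^{-1}(y)|^p\,\lambda'(\lambda^{-1}(y))^{p-1}dy+O\big((\rho n^{-1/3})^{p+\alpha}\big).$$
The error term includes the levels outside $[\lambda(a),\lambda(b)]$. Now substitute $y=\chi(t)$. We have $\chi'=\lambda'+O(n^{-1/4})$ and $\lambda^{-1}(\chi(t))=t+\varphi_n(t)/\lambda'(t)+O(|\varphi_n(t)|^{1+\alpha})$. Hence, on $E_n$,
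$$\mathcal J_n=\int_a^b|\lambda'(t)V_n(t)-\gamma(t)|^p\,dt+O(\rho^Kn^{-1/4}).\tag{2}$$

• *Step 2. Gaussian approximation.* Extend $W_n$ to the real line and put $W_t(x)=n^{1/6}\{W_n(t+xn^{-1/3})-W_n(t)\}$. Let $V(t)$ be the minimizer over $[-\rho,\rho]$ of
$$\sigma(t)W_t(x)+\lambda'(t)x^2/2,\tag{3}$$
and let $Y(t)=\lambda'(t)V(t)$.

Fix $t\in[a+2n^{-1/5},b-2n^{-1/5}]$ with $\sigma(t)>0$. By (A3), $V_n(t)$ minimizes the lower semicontinuous version of
$$x\mapsto n^{2/3}\{\Lambda_n(t+xn^{-1/3})-\Lambda_n(t)-\chi(t)xn^{-1/3}\}.$$
We compare this process with (3) on $[-\rho,\rho]$. On $E_n$, the variation of $\lambda'$, the variation of $\varphi_n$ and the term $R_n$ contribute at most $K\rho^3n^{-1/4-\varepsilon}$. The remaining difference is a Wiener integral of $n^{1/6}\{\sigma(\cdot)-\sigma(t)\}$. Since $|\sigma(s)-\sigma(t)|\le K|s-t|/\sigma(t)$, its supremum is at most $\rho^2n^{-1/3}/\sigma(t)$, except with probability $Ke^{-c\rho}$.

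Thus Lemma 1 applies with $\theta=K\rho^3n^{-1/4-\varepsilon}/\sigma(t)$. Including the event of (A3) in $E_n$, we get
$$\mathbb E\big[|V_n(t)-V(t)|\mathbb 1_{E_n}\big]\le K\rho^Kn^{-1/6-2\varepsilon/3}\sigma(t)^{-4/3}.$$
The excluded values of $t$ contribute $O(\rho^Kn^{-1/5})$ to (2). As $\sigma^{-4/3}$ is integrable, for small $\eta$,
$$\mathcal J_n=\int_a^b|Y-\gamma|^p+o_{\mathbb P}(n^{-1/6}).\tag{4}$$

We shall use three properties of $Y$.

(a) Its values on two sets at distance $2\rho n^{-1/3}$ or more are independent.

(b) Each $Y(t)$ has a symmetric law.

(c) Except with probability $Ke^{-c\rho^3}$, $V(t)$ is the minimizer of (3) over $\mathbb R$. By scaling, the latter has the law of $\tau(t)X(0)$, where $\tau=(2\sigma/\lambda')^{2/3}$.

The probability bound in (c) holds because (3) is positive outside $[-y,y]$ with probability at least $1-Ke^{-cy^3}$.

• *Step 3. Removal of the drift.* Let $\psi(y)=p|y|^{p-1}\operatorname{sgn}y$ and $\bar\gamma=n^{-1/12-\varepsilon}$. Treating $|Y|\le2\bar\gamma$ and $|Y|>2\bar\gamma$ separately, we have, on $E_n$,
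$$\big||Y-\gamma|^p-|Y|^p+\gamma\psi(Y)\big|\le K\rho^K\bar\gamma\min(1,\bar\gamma/|Y|).$$
By (c) and the boundedness of the density of $X(0)$, the right-hand side has expectation at most $K\rho^K\bar\gamma^2\sigma(t)^{-2/3}\log n$. Its integral is therefore $o_{\mathbb P}(n^{-1/6})$.

To bound the linear term, let $\gamma_j$ and $\psi_j$, $j\ge0$, be the coefficients of $\gamma$ and $\psi(Y)$ in the orthonormal cosine basis of $\mathbb L_2[a,b]$. By (a) and (b), $\mathbb E\psi_j^2\le K\rho^Kn^{-1/3}$ uniformly in $j$. On $E_n$ we have $|\gamma|\le\bar\gamma$ and $|\gamma'|\le n^{1/6}\bar\gamma$, so that
$$\sum_j(1+j^2n^{-1/3})\gamma_j^2\le K\bar\gamma^2 .$$
The Cauchy–Schwarz inequality yields
$$\Big(\int_a^b\gamma\psi(Y)\Big)^2\le K\bar\gamma^2\sum_j\frac{\psi_j^2}{1+j^2n^{-1/3}}=O_{\mathbb P}(\rho^Kn^{-1/3-2\varepsilon}).$$
No independence between $\gamma$ and $Y$ has been used. With (4), we obtain $\mathcal J_n=\int_a^b|Y|^p+o_{\mathbb P}(n^{-1/6})$.

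• *Step 4. Mean, variance and normality.* Since $\lambda'\tau=(4\lambda'\sigma^2)^{1/3}$, property (c) gives $\mathbb E\int_a^b|Y|^p=m_p+o(n^{-1/6})$. If $\sigma(t)>0$ and $x>0$, continuity of the argmin and scaling give
$$\operatorname{cov}\big(|Y(t)|^p,|Y(t+xn^{-1/3})|^p\big)\to(\lambda'\tau)^{2p}\operatorname{cov}\big(|X(0)|^p,|X(x/\tau)-x/\tau|^p\big),$$
where $\lambda'$ and $\tau$ are evaluated at $t$. The left-hand side is bounded in absolute value by $Ke^{-cx^3}$, because restricting both minimizations to $[-x/2,x/2]$ makes them independent. By dominated convergence,
$$n^{1/3}\operatorname{var}\int_a^b|Y|^p\to2k_p\int_a^b(\lambda'\tau)^{2p}\tau=\sigma_p^2 .$$

Cutting $[a,b]$ into intervals of length $2\rho n^{-1/3}$ expresses $n^{1/6}\int_a^b(|Y|^p-\mathbb E|Y|^p)$ as a sum of centered 1-dependent variables. Their third absolute moments add up to $O(\rho^Kn^{-1/6})$. For a sum of centered 1-dependent variables with variance one, the Kolmogorov distance to $\mathcal N(0,1)$ is at most an absolute constant times the sum of the third absolute moments [2, Theorem 2.6]. The theorem follows. □

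## 5. Proof of Theorem 2

We drop the index $n$ from $\hat F_n$ and $\tilde F_n$. Let $\hat h,\tilde h$ be the corresponding densities $h_F$, and let $\hat H,\tilde H$ be their distribution functions. Let $U,\hat U,\tilde U$ be the primitives of $F_0,\hat F,\tilde F$ that vanish at 0. Put $\ell=\log n$, $\delta=\ell n^{-1/3}$ and $Z_{(1)}=\min_iZ_i$.

Bernstein's inequality and a union bound over a quantile grid show that, with probability tending to one,
$$|(H_n-H_0)(I)|\le K(\ell H_0(I)/n)^{1/2}+K\ell/n\qquad\text{for all intervals }I.\tag{5}$$
We work on this event and take $n$ large. We write $A\preceq B$ if, for every $\eta>0$, we have $A\le n^\eta B$ for large $n$, uniformly in the variables involved.

All functions are extended by zero to the negative half-line. Thus the measure $dg'$ has an atom $g'(0)$ at 0, possibly an atom at $\beta$ under (G2), and otherwise a bounded density. Let $\mathcal Af=g(0)f+g'*f$. For $F$ concentrated on $[0,\infty)$,
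$$h_F=\mathcal AF,\qquad dh_F=g(0)\,dF+h_F^\bullet\,dz,\qquad h_F^\bullet:=g'*dF=F*dg'.$$
In particular, $|h_F^\bullet|\le KF$. The inverse operator is $\mathcal A^{-1}f=f*dq$. The Volterra equation shows that $q\ge q(0)=1/g(0)$ on $[0,\infty)$ and that $q'$ has locally bounded variation. Finally, $\mathcal A$ maps $U_n,U,\hat U,\tilde U$ to $H_n,H_0,\hat H,\tilde H$, respectively. Hence
$$U_n-U=(H_n-H_0)/g(0)+q'*(H_n-H_0).\tag{6}$$
The last term is Lipschitz on $[0,N]$ with constant $K\sup|H_n-H_0|$. So, on $[0,N]$,
$$|(U_n-U)(t)-(U_n-U)(s)|\le K(\ell|t-s|/n)^{1/2}+K\ell/n.\tag{7}$$

We first collect the properties of the explicit estimator. On $[0,N]$, let $D=U_n-\tilde U$ and $D^*(z)=\sup_{[0,z]}D$. The function $\tilde U$ is the greatest convex minorant of $U_n$ among those with slopes at most 1. Since $U_n$ only jumps upward,
$$D\ge0,\qquad D(x-)=0\ \text{ on the support of }d\tilde F.\tag{8}$$

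**LEMMA 2.** (i) *For all $x$, $F_0(x-\delta)-\delta\le\tilde F(x)\le F_0(x+\delta)+\delta$.*

(ii) *On $[0,N]$, $|\tilde U-U|\preceq n^{-1/2}$ and $D^*\preceq(\tilde F/n)^{1/2}$.*

(iii) *Under (G2), $D\le K\delta^2$ on $[0,N]$.*

PROOF. Before truncation, the slope at $x<N$ is
$$\sup_{0\le s\le x}\ \inf_{x<t\le N}\frac{U_n(t-)-U_n(s-)}{t-s}.\tag{9}$$
Taking $t=x+\delta$ or $s=x-\delta$ and using (7) gives (i). When these points fall outside $[0,N]$, the corresponding bound is trivial.

By (5) and (6), $|U_n-U|\le K(\ell H_0/n)^{1/2}+K\ell/n$. Also, $cH_0\le U\le KH_0$ on $[0,N]$. Therefore, for every $\theta\in(0,1]$,
$$(1-\theta)U-K\ell/(n\theta)\le U_n\le(1+\theta)U+K\ell/(n\theta).$$
The lower bound is convex with slopes at most 1, so it is also a lower bound for $\tilde U$. Optimizing over $\theta$ gives
$$D+|\tilde U-U|\le K(\ell H_0/n)^{1/2}+K\ell/n .$$
Before $Z_{(1)}$, both $D$ and $\tilde F$ vanish. From $Z_{(1)}$ on, (5) gives $H_0+\ell/n\le K\ell H_n$, and taking $s=0$ in (9) gives $\tilde F\ge cH_n$. This proves (ii).

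Under (G2), (i) gives $|\tilde F-F_0|\le K\delta$. Every point of $[0,N]$ is then within $K\delta$ of the support of $d\tilde F$, and (iii) follows from (7) and (8). □

The next lemma is the main step. Its starting point is van de Geer's basic inequality for convex models [6], which we apply with the random density $\tilde h$ in place of the true density. Put
$$\Delta=\hat F-\tilde F,\qquad f=\hat h-\tilde h,\qquad f^\bullet=\hat h^\bullet-\tilde h^\bullet,\qquad S=\hat h+\tilde h,\qquad\zeta=f/S,$$
with $\zeta=0$ where $S=0$.

**LEMMA 3.** *The quantity $\mathfrak h=(\int f^2/S)^{1/2}$ satisfies $\mathfrak h\preceq n^{-1/2}$.*

PROOF. Differentiating the log-likelihood at $\hat F$ toward a point mass gives
$$\int\frac{g(z-x)}{\hat h(z)}\,dH_n(z)\le1\quad\text{for all }x,\text{ with equality at the atoms of }\hat F.\tag{10}$$
Thus $\int(\tilde h/\hat h)\,dH_n\le1$. Since $\zeta=2/(1+\tilde h/\hat h)-1$ at the observations, Jensen's inequality gives $\int\zeta\,dH_n\ge0$. Moreover, $\int\zeta\,d\tilde H=-\mathfrak h^2/2$. Hence
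$$\mathfrak h^2/2\le\int\zeta\,d(H_n-\tilde H).\tag{11}$$
It suffices to show that the right-hand side is $\preceq n^{-1/2}\mathfrak h+n^{-1}$.

The jumps of $\hat F$ can only increase $\zeta$. So, outside the support of $d\tilde F$ and where $\tilde h>0$,
$$d\zeta\ge-\kappa\,dz,\qquad\kappa=2|f^\bullet|/S+2|\zeta|\,|\tilde h^\bullet|/\tilde h.\tag{12}$$
Both $\Delta$ and $f^\bullet$ are convolutions of $f$ with fixed, locally finite measures on $[0,\infty)$. As $S$ is bounded, their $\mathbb L_2$-norms on any fixed bounded interval are at most $K\mathfrak h$.

• *Step 1. The interval $[0,N]$.* We claim that
$$\tilde h(z)\ge c\tilde F(z),\qquad S(y)\le KS(z),\qquad 0\le y\le z\le N.$$
Under (G1), this follows from $g(N)F\le h_F\le g(0)F$ on $[0,N]$. Under (G2), the same argument applies for $z\le\beta/2$, while $\tilde h\ge c$ on $[\beta/2,N]$ by Lemma 2(i). By the second inequality and Minkowski's inequality, convolution with a finite measure on $[0,N]$ is bounded for the weight $1/S$. Thus $\int_0^N(f^\bullet)^2/S\le K\mathfrak h^2$.

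Since $H_n-\tilde H=\mathcal AD$, integration by parts gives
$$\int_{[0,N]}\zeta\,d(H_n-\tilde H)=g(0)\zeta(N)D(N)-g(0)\int_{[0,N]}D(z-)\,d\zeta(z)+\int_0^N\zeta\,(D*dg')\,dz .$$
By (8), the support of $d\tilde F$ does not contribute to the middle term, so (12) applies. By Lemma 2(ii), the last two terms together are at most
$$K\int_0^ND^*\big(|f^\bullet|/S+|\zeta|\big)\,dz\preceq n^{-1/2}\mathfrak h .$$

For the boundary term, let $\mu=1-\hat F(N)$, so that $|\zeta(N)|\le K(\mu+\mathfrak h)$. Average $1-\hat F$ over $[M,N]$ under (G1), and over $[N-\delta,N]$ under (G2). Lemma 2 then gives
$$\mu\preceq\mathfrak h+n^{-1/2}\ \text{ under (G1)},\qquad\mu\le K(\delta+\delta^{-1/2}\mathfrak h)\ \text{ under (G2)}.\tag{13}$$
By parts (ii) and (iii) of that lemma, $|\zeta(N)|D(N)\preceq n^{-1/2}\mathfrak h+n^{-1}$ in both cases.

• *Step 2. An inequality beyond $N$.* Let $Q(z)=(H_n-\tilde H)((z,\infty))$. Suppose that on $[N,T]$ we have $\tilde h>0$ and $|Q|\le w$, where $w$ is continuously differentiable. By (12), $Q(z-)\,d\zeta\le w\,d\zeta+2w\kappa\,dz$ on $(N,T]$. Two integrations by parts and the bound $|\zeta|\le1$ give
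$$\int_{(N,\infty)}\zeta\,d(H_n-\tilde H)\le2w(N)|\zeta(N)|+2w(T)+\int_N^T(|w'\zeta|+2w\kappa)+(H_n+\tilde H)((T,\infty)).\tag{14}$$

• *Step 3. Conclusion under (G1).* Choose $T$ with $g(T)=1/n$. Since $g$ decreases faster than any power, $T\preceq1$ and every positive power of $g$ is integrable. Iterating (G1) shows that
$$|g^{(j)}(z-x)|\preceq g(z),\qquad 0\le x\le N,\quad x\le z\le T,\quad j\le3.\tag{15}$$
It also shows that $(H_0+\tilde H)((z,\infty))\preceq g(z)$ on $[N,T]$. We have
$$(\tilde H-H_0)(z)=\int_0^Ng(z-x)\,d(\tilde U-U)(x).\tag{16}$$
On $[N,T]$, integration by parts shows that this is $\preceq n^{-1/2}g(z)$ in absolute value. With (5), we get $|Q|\preceq(g/n)^{1/2}$ there.

For $z\in[N,T]$, write $f=f_1+f_2$, where
$$f_1(z)=\int_0^Ng'(z-x)\Delta(x)\,dx-\mu g(z-N),\qquad f_2(z)=\int_{(N,z]}g(z-x)\,d\hat F(x).$$
By (15), $|f_1|+|f_1'|\preceq(\mathfrak h+\mu)g$. Since $|g'|\preceq g$ on $[0,T]$ and $d\hat F\ge0$, the contribution of $(N,z]$ to $|f^\bullet|$ is $\preceq f_2\le|f|+|f_1|$. Also, $\tilde h\ge g$ and $|\tilde h^\bullet|\preceq g$ on $[N,T]$. Consequently,
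$$\kappa\preceq|\zeta|+\mathfrak h+\mu,\qquad\int_N^Tg^{1/2}|\zeta|\le T^{1/2}\mathfrak h .$$
Apply (14) with $w=n^\eta(g/n)^{1/2}$, for which $|w'|\preceq w$. As $\eta$ is arbitrary, (13) gives the required bound.

• *Step 4. Conclusion under (G2).* Write $u=N+\beta-z$, and let $T$ correspond to $u=\ell^2n^{-1/(r+2)}$. On $[N,T]$ we have $u\ge\ell\delta$, so Lemma 2(i) gives
$$\tilde h\ge cu^{r+1},\qquad|\tilde h^\bullet|\le Ku^r,\qquad(H_0+\tilde H)((z,\infty))\le Ku^{r+2}.$$

The integrand $g(z-x)$ in (16) is monotone in $x$, is at most $Ku^r$, and vanishes for $x<N-u$. By (7) and Lemma 2(iii), (16) is $\preceq u^r(u/n)^{1/2}$ in absolute value. As $r\ge1$, (5) gives $|Q|\preceq(u^{r+2}/n)^{1/2}$.

Near $N$ a better bound is available. Indeed, $|Q(N)|=|\mathcal AD(N)|\le K\delta^2$, and $|\tilde h-h_0|\preceq n^{-1/2}$ beyond $N$ by Lemma 2(ii). So (5) also gives $|Q|\preceq((z-N+\delta)/n)^{1/2}$. We may therefore take
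$$w=n^{\eta-1/2}(z-N+\delta)^{1/2}u^{(r+2)/2}.$$

Where $u\ge\beta/2$, the function $\kappa$ has $\mathbb L_2$-norm at most $K\mathfrak h$. Let $u<\beta/2$, and split the integrals
$$f(z)=\int g(z-x)\,d\Delta(x),\qquad f^\bullet(z)=\int g'(z-x)\,d\Delta(x)$$
at $x=N+u$. Since $|\Delta|=1-\hat F$ is nonincreasing beyond $N$, we have $|\Delta(N+u)|\le K\mathfrak hu^{-1/2}$. Integration by parts and the Cauchy–Schwarz inequality bound the parts $x\le N+u$, for almost every $z$, by
$$Ku^{r-1/2}\mathfrak h\qquad\text{and}\qquad Ku^{r-3/2}\mathfrak h+Ku^{r-1}|\Delta(N-u)|,$$
respectively. The last term accounts for the jump of $g'$ at $\beta$ when $r=1$. For $x>N+u$, we have $d\Delta\ge0$ and $|g'(z-x)|\le Kg(z-x)/u$. It follows that
$$\kappa\le K\big(u^{-1}|\zeta|+u^{-5/2}\mathfrak h+u^{-2}|\Delta(N-u)|\big).$$

Now $\int_N^Tu^{r+1}\zeta^2\le K\mathfrak h^2$ and $|w'|\le Kw\{u^{-1}+(z-N+\delta)^{-1}\}$. The integrals over $[N,T]$ of $u^{-1}$, $u^{(r-3)/2}$, $u^{r-2}$ and $(z-N+\delta)^{-1}$ are all $O(\ell)$. By the Cauchy–Schwarz inequality, the integral in (14) is at most $K\ell n^{\eta-1/2}\mathfrak h$. The other terms in (14) are controlled by (13) and the choice of $T$. This completes the proof. □

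We record some consequences. On bounded intervals, $\|\Delta\|_2\preceq n^{-1/2}$, and $\int|f|\le\sqrt2\,\mathfrak h$. With Lemma 2 and (16),
$$\sup_{\mathbb R}|H_n-\hat H|+\sup_{[0,N]}\big(|U_n-\hat U|+|U-\hat U|\big)\preceq n^{-1/2}.\tag{17}$$
Averaging $\hat F$ over $[x,x+\delta]$ and over $[x-\delta,x]$, and using Lemma 2(i), we also get
$$\{\hat F(x)-F_0(x+2\delta)\}_++\{F_0(x-2\delta)-\hat F(x)\}_+\preceq n^{-1/3}.\tag{18}$$
In particular, $\int_0^N|\hat F-F_0|\preceq n^{-1/3}$. Under (G2), (18) gives $|\hat F-F_0|+|\hat h-h_0|\preceq n^{-1/3}$ on $\mathbb R$.

Next we turn (10) into a convex minorant characterization. Let $B=N$ under (G1), and fix $B\in(b,M)$ under (G2). As in Step 1, $\hat h\ge c\hat F$ on $[0,B]$. Under (G2) this holds on $[0,B+\beta]$, because $h_0$ is continuous and positive on $(0,M+\beta)$. For $x\in[Z_{(1)},B]$, define
$$d\nu=\frac{d(H_n-\hat H)}{\hat h},\qquad\nu_j(x)=\int_{z>x}g^{(j)}(z-x)\,d\nu(z),\qquad j=0,1,2.$$
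Under (G2), the integral is over $(x,x+\beta]$.

**LEMMA 4.** *On $[Z_{(1)},B]$, we have $\hat h|\nu_j|\preceq n^{-1/2}$ for $j=0,1,2$. The function $\Gamma=-\hat h\nu_0/g(0)^2$, with $\Gamma(Z_{(1)}-)=0$, is nonnegative and satisfies $\Gamma(x-)=0$ at the atoms of $\hat F$. Moreover,*
$$d\Gamma=\frac{d(H_n-\hat H)}{g(0)}+e\,dx,\qquad e=\frac{\hat h\nu_1-\hat h^\bullet\nu_0}{g(0)^2},\qquad|e|\preceq n^{-1/2}.\tag{19}$$

PROOF. Under (G1), $\hat h(z)\ge\hat F(x)g(z)\ge\hat h(x)g(z)/g(0)$ for $z\ge x$. Thus $z\mapsto\hat h(x)g(z)/\hat h(z)$ is bounded. On $[x,T]$ it only jumps downward, and between jumps its derivative is $\preceq1$ in absolute value. Its total variation is therefore $\preceq1$. By (15), the supremum norm and total variation of
$$z\mapsto\hat h(x)g^{(j)}(z-x)/\hat h(z)\tag{20}$$
on $[x,T]$ are also $\preceq1$. Integration by parts and (17) bound the contribution of $(x,T]$ to $\hat h(x)\nu_j(x)$ as required. Further, (10) implies $|\nu|([y,y+1])\le1+1/g(1)$ for all $y\ge x$. So the contribution of $(T,\infty)$ is $\preceq1/n$ by (G1).

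Under (G2), the inequalities $\hat h\ge c\hat F$ and $|\hat h^\bullet|\le K\hat F$ show in the same way that (20) is bounded, with bounded total variation, on $[x,x+\beta]$. Again (17) applies.

Condition (10) says that $\nu_0(x-)\le0$, with equality at the atoms of $\hat F$. Since $d\nu_0=-g(0)\,d\nu-\nu_1dx$ and $\nu_0(x-)\,d\hat F(x)=0$, the product rule gives (19). □

We can now prove the theorem. As $H_n-\hat H=\mathcal A(U_n-\hat U)$, (19) gives
$$d(\Gamma-D)=(\tilde F-\hat F+e^*)\,dx,\qquad e^*=e+(U_n-\hat U)*dg'/g(0),\tag{21}$$
on $[Z_{(1)},B]$. By (17), $\sup|e^*|\preceq n^{-1/2}$.

Suppose that $\tilde F(t)<y<y'\le\hat F(t)$, with $y'-y>\sup|e^*|$ and $y\le\tilde F(B)$. Let $x_1$ be the first point where $\hat F\ge y'$, and let $x_2$ be the first point where $\tilde F\ge y$. Then $Z_{(1)}\le x_1\le t<x_2\le B$. By (8) and Lemma 4,
$$(\Gamma-D)(x_1-)\le0\le(\Gamma-D)(x_2-).$$
But (21) is strictly negative on $[x_1,x_2)$, which is a contradiction. The argument is symmetric in the pairs $(\hat F,\Gamma)$ and $(\tilde F,D)$.

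Under (G1), $\tilde F(B)=1$ and $\hat F(B)=1-\mu$. Hence $\sup|\Delta|\le\sup|e^*|+\mu\preceq n^{-1/2}$, by (13). Under (G2), both estimators at $b$ are smaller than both estimators at $B$, by uniform consistency. Hence $\sup_{x\le b}|\Delta(x)|\le\sup|e^*|$. □

## 6. Proofs of the remaining results

### 6.1. Proof of Corollary 1

By Theorem 2, it suffices to consider $\tilde F$. Its limit is due to [5]. We recall the usual argument [8, 13], which needs only differentiability at $x_0$.

Let $y=F_0(x_0)+vn^{-1/3}$, which lies in $(0,1)$ for large $n$. Then $\tilde F(x_0)\ge y$ if and only if the first minimizer of $U_n(x-)-yx$ on $[0,N]$ is at most $x_0$.

By convexity and differentiability,
$$U(x)-U(x_0)-F_0(x_0)(x-x_0)\ge c(x-x_0)^2\qquad\text{on }[0,N].$$
By (6), the expected oscillation of $U_n-U$ within distance $t$ of $x_0$ is at most $K(t/n)^{1/2}$. Markov's inequality on dyadic shells thus places the minimizer within $O_{\mathbb P}(n^{-1/3})$ of $x_0$.

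The density $h_0$ is continuous and positive at $x_0$. By (6), the criterion at $x_0+xn^{-1/3}$, centered and multiplied by $n^{2/3}$, converges in distribution on compact sets to
$$g(0)^{-1}h_0(x_0)^{1/2}W(x)+F_0'(x_0)x^2/2-vx .$$
Continuity of the argmin, Brownian scaling and the symmetry of $X(0)$ give the result. □

### 6.2. Proof of Theorem 3

We apply Theorem 1 with $\lambda=F_0$, $\hat\lambda_n=\hat F$ and $\Lambda_n(t)=\Gamma(t)+\int_a^t\hat F$. Assumption (A2) follows from (18). On $J_n$ we have
$$\hat h\ge c\hat F\ge cn^{-1/5}.\tag{22}$$
So $J_n\subset[Z_{(1)},B]$, and (A3) follows from Lemma 4.

By [14], there are versions of the sample and Brownian bridges $B_n$ such that
$$\sup|H_n-H_0-n^{-1/2}B_n\circ H_0|=O_{\mathbb P}(\ell/n).$$
Let $\xi_n$ be an independent standard Gaussian variable. Then $B_n(t)+\xi_nt$ is a Brownian motion, so on $[a,b]$ we can write $d(B_n\circ H_0)=h_0^{1/2}dW_n-\xi_nh_0\,dx$. Equation (19) gives the decomposition in (A4), with $\omega_n(R_n)=O_{\mathbb P}(\ell/n)$ and
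$$\sigma^2=\frac{h_0}{g(0)^2},\qquad\varphi_n=e-\frac{g'*(\hat F-F_0)+n^{-1/2}\xi_nh_0}{g(0)} .$$
On $[a,b]$, $h_0$ is Lipschitz and $h_0(x)\ge c(x-a)$, so the conditions on $\sigma$ hold. We may assume that $|\xi_n|\le\ell$. Since $g'*(\hat F-F_0)=(\hat U-U)*dg'$, (17) and (19) give $|\varphi_n|\preceq n^{-1/2}$.

It remains to bound $\omega_n(\varphi_n)$. The derivative of $g'*(\hat F-F_0)$ is $(\hat F-F_0)*dg'$. By (18) and its consequences, this is $\preceq n^{-1/3}$ in absolute value on $[a,b]$. Hence $\omega_n(\varphi_n-e)\preceq n^{-2/3}$.

Now fix an interval $[s,t]\subset J_n$ of length at most $n^{-1/3}$. On this interval, (18) shows that $|\hat h-h_0|$ and the oscillations of $\hat h$ and $\hat h^\bullet$ are $\preceq n^{-1/3}$. With (5), the oscillation of $H_n-\hat H$ is $\preceq n^{-2/3}$. The function $\hat h(s)/\hat h(\cdot)$ is bounded with bounded total variation, as in Lemma 4. Therefore
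$$\hat h(s)\,|\nu((s,t])|\preceq n^{-2/3}.$$
Under (G2), the same argument bounds $|\nu((s+\beta,t+\beta])|$. For $j=0,1$,
$$\nu_j(t)-\nu_j(s)=-g^{(j)}(0)\,\nu((s,t])+g^{(j)}(\beta-)\,\nu((s+\beta,t+\beta])-\int_s^t\nu_{j+1},$$
where the middle term is absent under (G1). By Lemma 4, it follows that $\hat h(s)|\nu_j(t)-\nu_j(s)|\preceq n^{-2/3}$. Moreover, Lemma 4 and (22) give $|\nu_j|\preceq n^{-3/10}$ on $J_n$. As $|\hat h^\bullet|\le K\hat h$, the formula for $e$ yields
$$\omega_n(e)\preceq n^{-2/3}+n^{-1/3}n^{-3/10}\preceq n^{-7/12-1/20}.$$
Thus (A4) holds with $\varepsilon=1/40$, and (1) follows.

Finally, assume (G1) and $[a,b]=[0,M]$. Both $\hat F$ and $F_0$ vanish on $(-\infty,0)$. Take $s=M$ in (9), and use (7), (18) and Theorem 2. This gives
$$1-\hat F(x)\preceq\min\{n^{-1/3},(n(x-M))^{-1/2}\},\qquad M<x\le N .$$
Beyond $N$, we have $1-\hat F\le\mu\preceq n^{-1/2}$. This function vanishes after $\max_iZ_i$, which is $O_{\mathbb P}(n^\eta)$ for every $\eta>0$. Hence
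$$\int_M^\infty(1-\hat F)^p=O_{\mathbb P}\big(n^{\eta}(n^{-p/2}+n^{-(p+1)/3})\big)$$
for every $\eta>0$. If $p>1$, this is $o_{\mathbb P}(n^{-p/3-1/6})$. □
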